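# Counting equilibria of Lotka–Volterra systems with isotropic interactions, and the phase diagram of the fully connected niche-overlap model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalised Lotka–Volterra systems of $N$ species with equal growth rates and an isotropic interaction matrix, meaning that its law is invariant under orthogonal conjugation. With no further assumption, we prove that the expected number of non-degenerate uninvadable equilibria is at most a fixed power of $N$. With high probability all of them have approximately clipped Gaussian abundances.

For symmetric invertible isotropic matrices with a bounded, convergent spectrum and no outliers below it, we prove a sharp transition from convergence to finite-time divergence. It occurs where a random half of the species loses stability. If the lower spectral edge is regular, the stable equilibrium is unique. The matrix of survivors then has the same limiting spectrum and smallest eigenvalue as a random subcommunity of equal size.

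We carry the results on symmetric matrices over to the fully connected niche-overlap model with binary traits. Off the critical line, this proves the phase diagram predicted for that model by Rozas Garcia, Crumpton and Galla, and identifies the eigenvalues responsible for its two transitions.

## I. Introduction

Random interactions have been used to model large ecological communities since the work of May [1]. Methods from spin glass theory have produced a detailed picture for Gaussian couplings [2,3]. A community can settle at a single fixed point, or its abundances can diverge. With enough competition on average it can also enter a phase with many attractors, where Kac–Rice calculations find exponentially many equilibria [4].

Interactions that derive from the traits of species are correlated, and it is not clear how much of this picture survives. Rozas Garcia, Crumpton and Galla [5] examined a model in which competition grows with niche overlap, building on Ref. [6]. Their mean-field analysis finds no multiple-attractor phase. For the fully connected model it predicts two kinds of transition to divergence. From simulations, and by analogy with Ref. [7], they conjectured that one is signalled by the bulk spectrum of the survivors' interaction matrix and the other by an outlier.

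Giral Martínez [8] later predicted similar behaviour for orthogonally invariant matrices with any spectrum. He proposed that the survivors have the bulk spectrum of a random submatrix, and related the second transition to a spectral atom. Both analyses assume a unique fixed point and test its local stability, so they cannot exclude other equilibria.

The closest rigorous results are Refs. [9,10]. They derive the abundance distribution for Wigner, cooperative Wishart and elliptic couplings. They require self-regulation strong enough to make the interaction form positive definite, and uniqueness is then classical [11].

In this paper we show that symmetry alone rules out exponentially many equilibria.

- For every isotropic ensemble, symmetric or not, the expected number of non-degenerate uninvadable equilibria is polynomial in $N$, and their abundances follow a universal law (Theorem 1).
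- For symmetric isotropic matrices, under the spectral assumptions of Sec. IV, we determine the long-time dynamics on both sides of the transition. With a regular edge we also prove uniqueness of the stable state and find the spectrum of its interaction matrix (Theorem 2).
- The conclusions of Theorem 2 hold for the fully connected model of Ref. [5], although binary traits are not isotropic (Theorem 3).

Absence of exponentially many critical points is known as topological trivialisation [12]. Proving it normally means evaluating a random determinant. We avoid that step by using the fact that a given set of species has at most one non-degenerate fixed point. This normalises the determinant, and what remains does not depend on the ensemble.

Section II defines the models. Section III counts equilibria, Sec. IV derives the symmetric phase diagram, and Sec. V treats niche overlap. Section VI discusses the results. Two appendices contain the passage to binary traits.

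## II. Model definitions

We consider
$$\dot x_i=x_i\,[K_i-(Ax)_i],\qquad i=1,\dots,N,\tag{1}$$
with positive initial conditions. The matrix $A$ includes self-regulation. In the theorems $K=\mathbf 1$; other vectors $K$ occur only in proofs.

An *equilibrium* is an uninvadable fixed point:
$$x\ge0,\qquad r:=Ax-K\ge0,\qquad x\cdot r=0.$$
Its support $S$ is the set of survivors. It is *non-degenerate* if the principal submatrix $A_S$ is invertible. The reduced interaction matrix, with self-regulation included, is $-A_S$. For a subspace $V$ we write $A_V$ for the compression of $A$ to $V$.

A random real matrix $A$ is *isotropic* if $OAO^T$ has the law of $A$ for every orthogonal $O$. Examples are the GOE, the Gaussian elliptic and Wishart ensembles, and their independent sums with multiples of the identity. Any fixed matrix conjugated by a Haar rotation is also isotropic. Isotropy excludes a non-zero mean interaction between species.

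In the fully connected *niche-overlap model* [5], species have $P=\lfloor\alpha N\rfloor$ independent uniform traits $\xi_i^\mu=\pm1$, and
$$A=XX^T+(u-P/N)I,\qquad X_{i\mu}=\xi_i^\mu/\sqrt N,\qquad \alpha,u>0.\tag{2}$$

We write $|x|$ for the Euclidean norm, $\|x\|=|x|/\sqrt N$, $\langle x,y\rangle=x\cdot y/N$, $\|x\|_1=N^{-1}\sum|x_i|$ and $\bar x=\langle x,\mathbf 1\rangle$. Matrix norms are operator norms. Empirical laws of vectors are compared in the Wasserstein distance $W_2$. An event is *exponentially likely* if its complement has probability at most $e^{-cN}$ for large $N$. Constants $c,C$ may change from line to line.

Throughout, $g$ is a standard Gaussian vector. We set $f_0(\Delta)=\mathbb P(\Delta+g_1>0)$ and $f_j(\Delta)=\mathbb E(\Delta+g_1)_+^j$ for $j=1,2$. These functions satisfy $f_2=f_0+\Delta f_1$ and $f_1>\Delta f_0$.

## III. Number and statistics of equilibria

A fixed matrix can have exponentially many equilibria: $N/2$ uncoupled bistable pairs have $3^{N/2}$. A random rotation removes this possibility.

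**Theorem 1.** *Let $A$ be any isotropic real $N\times N$ matrix, $N\ge2$.*

*(a) The expected number of non-degenerate equilibria is at most $N^C$, where $C$ is an absolute constant.*

*(b) For each $\delta>0$ the following is exponentially likely, with constants depending only on $\delta$. For every non-degenerate equilibrium there is a $\Delta>0$ such that $|S|/N$ is within $\delta$ of $f_0(\Delta)$, and the empirical law of $x/\|x\|$ is within $\delta$ of the law of $(\Delta+g_1)_+/\sqrt{f_2(\Delta)}$. In particular $|S|\ge(1/2-\delta)N$.*

### A. Comparison with a random subcommunity

Fix $K$ and a set $S$ of size $k$, and put $V=\mathbb R^S$. When $A_S$ is invertible let $x=A_S^{-1}K_S$, whether or not it is positive. Put $\hat x=x/|x|$ and $v=Ax$. Write
$$A\hat x=\mu\hat x+sn,\qquad \rho=\mu/s,\qquad\theta=|P_Vn|^2,\qquad\tau=\theta/\rho^2,$$
where $s\ge0$, $n\perp\hat x$ is a unit vector, and $P_V$ projects onto $V$. Since $v_S=K_S$, the number $\tau$ is the squared tangent of the angle between $\hat x$ and $K_S$. Moreover
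$$|v_{S^c}|^2=|K_S|^2\,\frac{\rho^{-2}-\tau}{1+\tau},\qquad d^2:=\operatorname{dist}(v,\mathbb R\hat x)^2=\frac{|K_S|^2}{\rho^2(1+\tau)}.\tag{3}$$
Call $x$ *tame* if $2\le k\le N-2$, $s>0$, $\mu\neq0$, $\tau\le N^4$ and $N^{-2}\le|K_S|\le N^2$.

A *random subcommunity* consists of a uniform $k$-dimensional subspace $V$ and a uniform unit vector $K_V\in V$, both independent of $A$, with $x=A_V^{-1}K_V$. Denote its law, restricted to invertible $A_V$, by $\mathbb P_k$. By isotropy, $(A,V,\hat x)$ has this law up to a common rotation, for every fixed $S$ and $K_S\neq0$.

Let $U=V\cap n^\perp$ and $\Omega=(A,\hat x,U)$. Then $V=U\oplus\mathbb Re$, where
$$e=\sqrt\theta\,n+\sqrt{1-\theta}\,n'\tag{4}$$
and $n'$ is a unit vector orthogonal to $U$ and $n$. Write $dn'$ for the uniform law on such vectors. Let $\mathbb P_k'$ be the law of $(\Omega,n')$ obtained from $\mathbb P_k$ by keeping $\Omega$ and redrawing $n'$ uniformly. Finally, define the probability measure
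$$\pi_\rho(d\theta)\propto(\rho^2+\theta)^{-k/2}\,\theta^{(k-3)/2}(1-\theta)^{(N-k-2)/2}\,d\theta .$$

**Lemma 1.** *Let $2\le k\le N-2$. Given $\Omega$ with $s>0$ and $\mu\ne0$, the conditional law of $(\theta,n')$ under $\mathbb P_k$, restricted to $\tau\le N^4$, is at most $N^C\pi_\rho(d\theta)\,dn'$.*

*Proof.* Given $A$ and $V$, the direction $\hat x$ has density $|\det A_V|\,|A_V\hat x|^{-k}$ on the unit sphere of $V$. Here $|A_V\hat x|^2=s^2(\rho^2+\theta)$.

If this density is omitted, $V\cap\hat x^\perp$ is a uniform subspace of $\hat x^\perp$. Then $\theta$ has the law $\mathrm{Beta}(\frac{k-1}2,\frac{N-k}2)$ independently of $(\Omega,n')$, and $n'$ is uniform given $\Omega$. Restoring the density, the conditional law is proportional to $|Q|\,d\pi_\rho\,dn'$, with $Q=\det A_V$.

For fixed $\Omega$, the determinant is a quadratic form in $e$. Thus
$$Q=\frac{q_2y^2+q_1(n')y+q_0(n')}{1+y^2},\qquad y=\sqrt{\frac\theta{1-\theta}},$$
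with $q_1$ linear and $q_0$ quadratic. Put $m=\min(1,|\rho|)$ and $D=|q_2|m^2+\|q_1\|m+\|q_0\|$. Where $\tau\le N^4$ we have $\theta\le N^4m^2$, and so $|Q|\le N^4D$. It remains to prove that $\int|Q|\,d\pi_\rho\,dn'\ge N^{-C}D$.

Under $\pi_\rho$, the density of $\log y$ has logarithmic derivative
$$(1-\theta)\Big(k-1-\frac{k\theta}{\rho^2+\theta}\Big)-(N-k)\theta .$$
Its modulus is at most $N$, so the density is at most $N$. It is at least $1/4$ for $\theta\le m^2/(4N)$, and at most $-1$ for $\theta\ge1-1/(2N)$. Hence $mN^{-C}\le y\le N^C$ with probability at least $3/4$.

Fix $n'$, and let $y_j$ be the complex roots of the numerator of $Q$. Remove an interval of length $1/(8N)$ centred at each $\log|y_j|$. Probability at least $1/2$ remains, and there $|y-y_j|\ge c(y+|y_j|)/N$. Therefore
$$\int|Q|\,d\pi_\rho\ge N^{-C}\big(|q_2|m^2+|q_1(n')|m+|q_0(n')|\big).$$
Finally, $\int|q_j|\,dn'\ge c\|q_j\|/N$ for $j=0,1$, because the first and second moments of a Gaussian polynomial of degree at most two are comparable. ∎

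### B. Comparison with independent species

For $\Sigma>0$ and a choice of sign, give pairs $(S,g)$ the product of counting measure and Gaussian measure. Let $\mathcal M^\pm_\Sigma$ be its restriction to
$$t_i:=\pm K_i+\Sigma g_i>0\ \ (i\in S),\qquad K_i+\Sigma g_i\le\Sigma/N\ \ (i\notin S).\tag{5}$$
To each pair associate the triple $(S,\hat x,v)$ with $\hat x=t_S/|t_S|$, $v_S=K_S$ and $v_{S^c}=-\Sigma g_{S^c}$. Then
$$\Sigma|g_{S^c}|\le d\le\Sigma|g|.\tag{6}$$
For a set $\mathcal B$ of triples, let $\mathcal B^+$ consist of the $(S,\hat x,v')$ with $|v'-v|\le|v'|/N$ for some $(S,\hat x,v)\in\mathcal B$.

**Proposition 1.** *Let $\mathcal E$ be a rotation-invariant set of pairs $(\Omega,n')$. The expected number of tame equilibria with $|S|=k$, $(\Omega,n')\in\mathcal E$ and $(S,\hat x,v)\in\mathcal B$ is at most*
$$N^C\,\mathbb P_k'(\mathcal E)\,\Big[\sup_{\Sigma,\pm}\mathcal M^\pm_\Sigma(\mathcal B^+)+e^{-cN^2}\Big].$$
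*The constants are absolute. For equilibria with $\mu>0$, only the plus sign is needed.*

*Proof.* We may assume that all triples in $\mathcal B$ are tame and satisfy $\hat x_S>0$ and $v\ge K$.

The law of $A$ is invariant under orthogonal maps that preserve $\mathbb R^S$ and fix $K_S$. Given all rotation-invariant data, $\hat x$ and $v_{S^c}$ are therefore independent and uniform on the spheres determined by $\tau$, the sign of $\rho$, and Eq. (3). Let $\mathcal Q_S^\rho$ be the resulting law when $\theta\sim\pi_\rho$.

By Lemma 1 it suffices to bound $\sum_{|S|=k}\mathcal Q_S^\rho(\mathcal B)$ by $N^C$ times the bracket, for each $\rho$. We treat $\rho>0$. The other case follows by changing the sign of $K_S$.

*Step 1: a Gaussian representation.* Let $m_S$ be the law of $(\hat x,v)$ built from $g$ as above, without the restriction (5), integrated against $d\Sigma/\Sigma$. We claim that
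$$m_S=\int\mathcal Q_S^{\rho'}\,m(d\rho')\tag{7}$$
for some measure $m$.

After integration over $\Sigma$, the pair $(t_S,v_{S^c})$ has density proportional to $|t_S-v|^{-N}$. Integrating over $|t_S|$ leaves $|v|^{k-N}d\hat x\,dv_{S^c}$, times a function of the angle between $\hat x$ and $v$. The cotangent of that angle is $\rho'$.

Put $q=|v_{S^c}|^2/|v|^2$. The radial parts of $d\hat x$ and of $|v|^{k-N}dv_{S^c}$ are proportional to
$$\tau^{(k-3)/2}(1+\tau)^{-k/2}d\tau\qquad\text{and}\qquad q^{(N-k-2)/2}\frac{dq}{1-q}.$$
By Eq. (3), $q=(1-\rho'^2\tau)/(1+\rho'^2)$ and $1-q=(1+\tau)\rho'^2/(1+\rho'^2)$. At fixed $\tau$, the form $dq/(1-q)$ thus depends on $\rho'$ alone. The density of $\tau$ given $\rho'$ is proportional to
$$\tau^{(k-3)/2}(1+\tau)^{-k/2}(1-\rho'^2\tau)^{(N-k-2)/2},\qquad 0<\tau<\rho'^{-2}.\tag{8}$$
This is $\pi_{\rho'}$ in the variable $\tau$, which proves Eq. (7).

Let $W=[(1-N^{-5})\rho,\rho]$. With probability $1/2$ we have $g_S\cdot K_S\ge0$. In that case
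$$\rho'^{-2}=\tau+(1+\tau)\Sigma^2|g_{S^c}|^2/|K_S|^2$$
increases from $0$ to $\infty$ with $\Sigma$, and $d\log\rho'^{-2}/d\log\Sigma\le4$. Hence $m(W)\ge N^{-5}/4$.

*Step 2: moving $\rho$.* Replace $\rho$ by $\rho'\in W$, keeping $\hat x$ and the direction of $v_{S^c}$. The function (8) increases. Rescaling $\tau$ shows that its integral increases by a factor of at most $(\rho/\rho')^{k-1}\le2$. By Eq. (3), the new vector $v'$ satisfies $|v'-v|\le N^{-2}d'$, where $d'$ is its distance from $\mathbb R\hat x$.

Let $\mathcal B'\subset\mathcal B^+$ be the set of triples obtained in this way. Averaging over $W$ gives
$$\mathcal Q_S^\rho(\mathcal B)\le8N^5m_S(\mathcal B').$$

*Step 3: summing over $S$.* On $\mathcal B'$, tameness and Eqs. (3) and (6) give
$$N^{-5}/|g|\le\rho\Sigma\le N^3/\min_i|g_i|.$$
The region where $|g|>N$ or $\min_i|g_i|<e^{-N^2}$ therefore contributes at most $Ce^{-cN^2}$, even after summing over $S$.

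Elsewhere, $\log\Sigma$ lies in a fixed interval of length $CN^2$. There we also have $|v'-v|\le\Sigma/N$, so $v\ge K$ implies Eq. (5). This region contributes at most $CN^2\sup_\Sigma\mathcal M_\Sigma^+(\mathcal B^+)$. ∎

The measure $\mathcal M^+_\Sigma$ is essentially a probability measure. Given $g$, the set $S$ equals $\{i:K_i+\Sigma g_i>0\}$, except possibly at the indices with $0<K_i/\Sigma+g_i\le1/N$. The number $j$ of these indices satisfies $\mathbb E4^j\le e^3$. So $\mathcal M_\Sigma^+$ has bounded mass. By the Cauchy–Schwarz inequality, exponentially unlikely events for $g$ have exponentially small mass.

### C. Proof of Theorem 1

Let $K=\mathbf 1$. An equilibrium has $\mu>0$ and $\hat x\cdot\mathbf 1\ge1$. Every non-degenerate equilibrium with $2\le k\le N-2$ is therefore tame. Each of the at most $2N+1$ other non-empty supports carries at most one non-degenerate equilibrium. Proposition 1 gives part (a).

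Put $\Delta=1/\Sigma$. Under $\mathcal M_\Sigma^+$ we have, up to negligible errors,
$$\hat x\propto(\Delta+g)_+,\qquad v\propto\max(\Delta,-g).\tag{9}$$
It is exponentially likely that the empirical law of $g$ is close to Gaussian. This gives part (b) for tame equilibria, uniformly in $\Sigma$.

For $k=1$, sign symmetry of $v_{S^c}$ bounds the expected number by $N2^{1-N}$. For $k\ge N-1$, the vector $\hat x$ is uniform given its angle with $\mathbf 1_S$. Positivity is exponentially unlikely unless that angle is small, and then a large $\Delta$ will do. ∎

## IV. Phase diagram for symmetric interactions

In this section $A=O\operatorname{diag}(\lambda_i)O^T$, with $O$ Haar orthogonal and the $\lambda_i$ deterministic. We make the following assumptions.

- The $\lambda_i$ are uniformly bounded.
- Their empirical law tends to a measure $\nu$ that is not a point mass.
- Their minimum tends to $\lambda_-=\min\operatorname{supp}\nu$.

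For $z>-\lambda_-$ and $0<\phi\le1$ define
$$\gamma_j(z)=\int\frac{\nu(d\lambda)}{(\lambda+z)^j},\qquad \ell(z)=z-\frac{1-\phi}{\gamma_1(z)},\qquad\Lambda(\phi)=-\inf_z\ell(z).$$
The function $\Lambda$ is continuous and non-increasing. We call the edge *regular* if $\gamma_2(z)\to\infty$ as $z\downarrow-\lambda_-$. Square-root edges and atoms are regular.

By the Cauchy–Schwarz inequality, $\gamma_1^2/\gamma_2$ is non-decreasing, so $\ell$ is convex. When $\Lambda(\phi)>0$, let $\omega$ be the largest zero of $\ell$, and put
$$\chi=\gamma_1(\omega),\qquad a(\phi)=\gamma_1(\omega)^2/\gamma_2(\omega)\in(1-\phi,1).$$
The mean-field equations of Ref. [8] take the form
$$\phi=f_0(\Delta),\qquad a(\phi)=1-\frac{f_0(\Delta)^2}{f_2(\Delta)},\qquad\Delta>0,\quad\Lambda(\phi)>0.\tag{10}$$

**Theorem 2.** *Suppose in addition that $A$ is invertible. The following hold with probability tending to one.*

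*(a) If $\Lambda(1/2)<0$, then for Lebesgue-almost every initial condition the solution diverges at a finite time $t_*$, and $(t_*-t)x(t)$ has a non-zero limit.*

*(b) If $\Lambda(1/2)>0$, every solution converges to an equilibrium.*

*(c) If $\Lambda(1/2)>0$ and the edge is regular, one asymptotically stable equilibrium $x^*$ attracts almost every initial condition.*

*In case (c), Eq. (10) has exactly one solution. In probability, $|S|/N\to\phi$, and the empirical law of $x^*$ tends to that of*
$$\frac\chi\phi\Big(1+\frac{g_1}\Delta\Big)_+ .\tag{11}$$
*The spectral law of $A_S$ tends to the free compression $\nu_\phi$, and $\lambda_{\min}(A_S)\to\Lambda(\phi)=\min\operatorname{supp}\nu_\phi$.*

### A. Random subcommunities

We use two known facts about a uniform subspace $V$ of dimension $k$, with $k/N\to\phi$.

First, the spectral law of $A_V$ tends to a measure $\nu_\phi$, the free compression of $\nu$ [14]. A fixed deviation has probability at most $e^{-cN^2}$ [15]. The approximation therefore holds for all $A_S$ with $|S|\ge N/4$ at once.

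Second, subordination for free compression [16] gives, for every polynomial $p$ and all large $z$,
$$\frac1N\operatorname{Tr}\big[p(A)(A_V+\ell(z))^{-1}\big]\to\int\frac{p(\lambda)}{\lambda+z}\,\nu(d\lambda).\tag{12}$$
Here the inverse is extended by zero on $V^\perp$.

Below, $Y\approx y$ means that $Y$ is exponentially likely to be within any fixed tolerance of $y$. This is uniform for $k/N$ close enough to $\phi$, and under small enough shifts $A\mapsto A+\sigma I$.

**Lemma 2.** *(i) We have $\min\operatorname{supp}\nu_\phi=\Lambda(\phi)$ and $\lambda_{\min}(A_V)\approx\Lambda(\phi)$.*

*(ii) If $\Lambda(\phi)>0$, then under $\mathbb P_k$,*
$$\mu\approx\frac{a-1+\phi}\chi,\qquad\rho\approx\frac{a-1+\phi}{\sqrt{a(1-a)}},\qquad\frac1{1+\tau}\approx\frac{a-1+\phi}\phi.\tag{13}$$

*(iii) If $\int\lambda^{-2}d\nu_\phi=\infty$, then $\mu\approx0$. This is the case if $\Lambda(\phi)=0$ and the edge is regular.*

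*Proof.* (i) Put $G(y)=\phi\int(\lambda+y)^{-1}d\nu_\phi$. By Eq. (12), $G(\ell(z))=\gamma_1(z)$. Inverting $\ell$ on its increasing branch continues $G$ analytically to $y>-\Lambda(\phi)$. So the support lies in $[\Lambda(\phi),\infty)$.

Suppose the support began further right. The inverse $z=y+(1-\phi)/G(y)$ would then be analytic and increasing near $y=-\Lambda(\phi)$. This would continue $\gamma_1$ and $\ell$ to points where $\ell<-\Lambda(\phi)$, a contradiction.

Now let $b<\Lambda(\phi)$, and choose $z$ with $(b+z)\gamma_1(z)<1-\phi$. A unit vector $y$ with $y^TAy\le b$ satisfies
$$(g\cdot y)^2\le(b+z)\,g^T(A+z)^{-1}g.$$
The set of these vectors is therefore empty or has squared Gaussian width at most $(1-\phi-c)N$. By Gordon's escape theorem [17], it is exponentially likely that a uniform subspace of codimension $(1-\phi)N$ misses such a set.

(ii) Quadratic forms in the uniform vector $K_V$ concentrate at their normalised traces. By (i), Eq. (12) extends to $z$ near $\omega$. It gives $K_V\cdot x\approx\chi/\phi$. Its derivative in $z$ shows that the spectral measure of $A$ at $\hat x$ tends to $(\lambda+\omega)^{-2}\nu(d\lambda)/\gamma_2$. Hence
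$$\mu+\omega\approx\gamma_1/\gamma_2,\qquad(\mu+\omega)^2+s^2\approx1/\gamma_2.$$
Together with $\omega\chi=1-\phi$ and $1/(1+\tau)=\mu\,K_V\cdot x$, this gives Eq. (13).

(iii) For every $\epsilon>0$ we have $\mu^{-2}\ge|x|^2\ge K_V^T(A_V^2+\epsilon)^{-1}K_V$. This proves the first claim. For the second, $-G'(\ell(z))=\gamma_2(z)/\ell'(z)$ with $\ell'\le1$. As $\ell(z)$ decreases to its infimum, either $\ell'(z)\to0$ or $z\to-\lambda_-$. In both cases $-G'$ diverges. ∎

The next lemma explains the role of $\phi=1/2$. Its sign-flipping argument is familiar from the average-case analysis of complementarity problems [18].

**Lemma 3.** *Let $A$ be symmetric, with a law invariant under conjugation by diagonal sign matrices. Then*
$$\mathbb P\Big(\min_{x\ge0,\,|x|=1}x^TAx<b\Big)\le2^{1-N}\sum_{S\neq\emptyset}\mathbb P(\lambda_{\min}(A_S)\le b).$$

*Proof.* By adding a vanishing GOE perturbation, we may assume that $A$ is generic. A minimiser with support $S$ is a positive lowest eigenvector of $A_S$, and it satisfies $(Ax)_{S^c}\ge0$. For given $A$ and $S$, exactly two of the $2^N$ sign conjugations have an eigenvector with these properties. None of the conjugations changes the spectrum of $A_S$. ∎

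If $\Lambda(1/2)>0$, Lemmas 2 and 3 give a constant $\mu_0>0$ for which it is exponentially likely that
$$x^TAx\ge2\mu_0|x|^2\qquad\text{for all }x\ge0.\tag{14}$$

### B. Fixed point analysis and stability

Equation (10) has at most one solution. Indeed, $\omega$ decreases with $\phi$, so $a(f_0(\Delta))$ is non-increasing. On the other hand,
$$(f_0^2/f_2)'=2\Delta f_0(f_0'f_1-f_0^2)/f_2^2<0$$
for $\Delta>0$, by strict log-concavity of $f_1$.

Write $\phi_*$ for the value of $\phi$ at the solution. Call $(S,x)$ *$\delta$-good* if all of the following hold:

- $|S|/N$ is within $\delta$ of $\phi_*$;
- the empirical law of $x$ is within $\delta$ of (11);
- $\lambda_{\min}(A_S)\ge\Lambda(\phi_*)-\delta$.

If Eq. (10) has no solution, no pair is good. Call a fraction $\phi$ *inert* if $\max(\mu,0)\approx0$ under $\mathbb P_k$.

**Proposition 2.** *Let $\Lambda(1/2)>0$. Let $\Phi\subset[0,1]$ be compact, and suppose that every $\phi\in\Phi\cap[1/2,1]$ with $\Lambda(\phi)\le0$ is inert. For each $\delta>0$ there are $\epsilon,c>0$ with the following property, for large $N$, $|\sigma|\le\epsilon$ and $\|K-\mathbf 1\|\le\epsilon$. Among the tame equilibria of $(A+\sigma I,K)$ with $\mu\ge\mu_0$ and $|S|/N$ within $\epsilon$ of $\Phi$, the expected number that are not $\delta$-good is at most $e^{-cN}$.*

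*Proof.* By Proposition 1 we may discard events that are exponentially unlikely under either $\mathbb P_k'$ or $\mathcal M_\Sigma^+$. The relations below then hold to any fixed accuracy, once $\epsilon$ is small.

*Order parameters.* From $\mathcal M_\Sigma^+$ we obtain Eq. (9) for some $\Delta$. Since $\mathbb E\max(\Delta,-g_1)^2=1-2f_0+f_2$, it follows that
$$\phi=f_0,\qquad\rho=\frac{f_2-f_0}{\sqrt{f_2-f_0^2}},\qquad\frac1{1+\tau}=\frac{f_1^2}{f_0f_2}.\tag{15}$$

The quantities $\mu$ and $\rho$ depend only on $\Omega$, so they must also be typical of $\mathbb P_k$. As $\mu\ge\mu_0$, a fixed neighbourhood of the inert fractions in $\Phi$ is excluded. Thus $\phi$ lies in a fixed compact set on which $\Lambda>0$, and the first two relations in Eq. (13) hold. In particular, $\Delta$ is bounded away from $0$ and $\infty$.

The expression for $\rho$ in Eq. (13) is strictly increasing in $a$. It agrees with Eq. (15) at $a=1-f_0^2/f_2$. So Eq. (10) holds approximately, and by compactness $\Delta$ is close to its solution. The identity $\mu\|x\|^2=\langle K,x\rangle$ fixes the scale of $x$ and gives (11).

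*Smallest eigenvalue.* Put $b=\Lambda(\phi_*)-\delta$ and work first under $\mathbb P_k$. Let $e_1$ be a uniform unit vector in $V^\perp$. By Lemma 2(i), it is exponentially likely that $A-b\succeq\delta/2$ on $V\oplus\mathbb Re_1$.

On this event the Schur complement
$$R(y)=\min_{y_0\in U}(y+y_0)^T(A-b)(y+y_0),\qquad y\in U^\perp,$$
is a quadratic form of norm at most $C/\delta$. It depends only on $\Omega$, and $R(e),R(e_1)\ge\delta/2$.

Let $\bar R$ be its normalised trace. Since $\phi_*<1$, concentration on the sphere gives $R(e_1)\approx\bar R$. For uniform $n'$ it also gives, for all $\theta$ at once,
$$R\big(\sqrt\theta\,n+\sqrt{1-\theta}\,n'\big)\approx\theta R(n)+(1-\theta)\bar R.\tag{16}$$
By Lemma 1, Eq. (16) also holds for the vector $n'$ drawn under $\mathbb P_k$.

Let $\theta_0$ be the limit of $\theta=\rho^2\tau$ under $\mathbb P_k$. The right side of Eq. (16) is at least $\delta/4$ at $\theta=0$ and at $\theta=\theta_0$, and hence between them. So under $\mathbb P_k'$ it is exponentially likely that $A\succ b$ on $U\oplus\mathbb Re$ for every $\theta\le\theta_0$ in Eq. (4).

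It remains to compare the two values of $\theta$. At the solution of Eq. (10), the random subcommunity has $1/(1+\tau)=\Delta f_1/f_2$. By Eq. (15), the equilibrium has the larger value $f_1^2/(f_0f_2)$. Both have the same $\rho$, so the equilibrium has $\theta<\theta_0$. ∎

### C. Convergence and finite-time divergence

We recall the standard reduction to replicator dynamics [11]. Let $A$ be any symmetric matrix. Put $B=\sum x_i$, $p=x/B$, $E=p^TAp$ and $dt'=B\,dt$. Then
$$\frac{dp_i}{dt'}=p_i\,[E-(Ap)_i],\qquad\frac{dB}{dt'}=1-BE.$$
In the variables $y_i=\sqrt{p_i}$, the first equation is the gradient flow of a polynomial on the sphere. By Łojasiewicz's theorem [19], $p$ converges to some $p_\infty$. The limit satisfies $Ap_\infty\ge E_\infty\mathbf 1$, with equality on its support $S$.

If $E_\infty>0$, then $x$ converges to the equilibrium $p_\infty/E_\infty$. If $E_\infty<0$, then $B$ grows exponentially in $t'$, so $t$ tends to a finite limit $t_*$. Since $d(1/B)/dt=E-1/B$, we get $(t_*-t)x\to p_\infty/|E_\infty|$.

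If $A_S$ has at least three negative eigenvalues, the limit has at least two unstable directions on the sphere. By the centre-stable manifold theorem [20], the initial conditions with such limits form a set $\mathcal N$ contained in countably many $C^1$ manifolds of codimension at least two. Its complement in the open orthant has full measure. The complement is also connected, because almost every path of two segments between two of its points avoids $\mathcal N$.

Finally, let $x^*$ be an equilibrium with $A_T\succ0$, where $T=\{i:r_i=0\}$. The function $\sum_i(x_i-x_i^*\log x_i)$ has time derivative $-(x-x^*)^TA(x-x^*)-r\cdot x$. This is negative for $x\ne x^*$ near $x^*$, so $x^*$ is asymptotically stable.

*Proof of Theorem 2.* Each $\det A_S$ is an analytic function of $O$ that does not vanish identically. Almost surely, then, all $A_S$ are invertible, and $E_\infty\ne0$.

In case (a), every equilibrium has $|S|\ge(1/2-\delta)N$ by Theorem 1. For small $\delta$, all such $A_S$ have at least three negative eigenvalues. So $E_\infty<0$ outside $\mathcal N$.

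Case (b) follows from Eq. (14).

In case (c), take $\Phi=\{0\}\cup\{\phi:\Lambda(\phi)\ge0\}$, which is allowed by Lemma 2(iii). An equilibrium reached from outside $\mathcal N$ has $|S|/N$ within $o(1)$ of $\Phi$. It is also tame. Otherwise Theorem 1 would make $x$ nearly constant, and $A\mathbf 1$ nearly constant outside one coordinate, which is exponentially unlikely.

By Proposition 2 the equilibrium is $\delta$-good. In particular, Eq. (10) has a solution. Almost surely $T=S$, because $v_{S^c}$ has a uniform direction. Hence the equilibrium is asymptotically stable.

The basins of these equilibria are open and disjoint, and they cover the connected complement of $\mathcal N$. So there is only one. Letting $\delta\to0$ gives the stated limits. ∎

## V. Niche overlap and the reduced interaction matrix

For the model (2), $\nu$ and $\nu_\phi$ are Marchenko–Pastur laws shifted by $u-\alpha$ [21]. The edge is regular, and
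$$\Lambda(\phi)=u-\alpha+(\sqrt\alpha-\sqrt\phi)_+^2.$$
Thus $\Lambda(1/2)=u-u_c$, where
$$u_c(\alpha)=\begin{cases}\alpha,&\alpha\le1/2,\\ \sqrt{2\alpha}-1/2,&\alpha\ge1/2.\end{cases}$$

The Marchenko–Pastur equation is $1/\gamma_1=z+u-\alpha+\alpha/(1+\gamma_1)$. Together with its derivative, it turns Eq. (10) into
$$u=\frac{f_0}\chi+\frac{\alpha\chi}{1+\chi},\qquad\frac{\alpha\chi^2}{(1+\chi)^2}=\frac{f_0^2}{f_2}.\tag{17}$$
These are the equations of Ref. [5], whose susceptibility is $-\chi$.

**Theorem 3.** *For the model (2), the following hold with probability tending to one.*

*(a) If $u<u_c$, then for almost every initial condition the solution diverges at a finite time $t_*$, and $(t_*-t)x(t)$ has a non-zero limit.*

*(b) If $u>u_c$, there is exactly one equilibrium. It is asymptotically stable and attracts every positive initial condition.*

*In case (b), the survival fraction, the abundance law and the spectral law of $A_S$ have the limits stated in Theorem 2. The largest eigenvalue of $-A_S$ tends in probability to $\alpha-u-(\sqrt\alpha-\sqrt\phi)_+^2$.*

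*Proof.* The Marchenko–Pastur approximation holds for all $A_S$ with $|S|\ge N/4$ at once, since deviations have probability at most $e^{-cN^2}$ [22]. We use Proposition 4 of Appendix B.

(a) A limit $p_\infty$ with $E_\infty\ge0$ is, after scaling, an equilibrium for some $K=b\mathbf 1$ with $b\ge0$. By Proposition 4 its support has size at least $(1/2-\delta)N$. So $A_S$ has at least three negative eigenvalues, and the initial condition lies in $\mathcal N$.

(b) Lemma 3 and the Bai–Yin limit for the smallest singular value [21] give Eq. (14) with probability tending to one. So every solution converges.

Take any equilibrium and let $T=\{i:r_i=0\}$. Proposition 4 shows that both $(S,x)$ and $(T,x)$ are $\delta$-good, unless $u=\alpha<1$ and $|T|>P$.

In that exceptional case, Carathéodory's theorem gives $x'\ge0$ with $X^Tx'=X^Tx$, supported in a set $T'\subset T$ of size $P$. By Eq. (14), $\|x'\|$ is comparable to $\|x\|$. Thus $x'$ solves the equilibrium equations up to an error $o(1)$, and Proposition 4 gives $\phi_*=\alpha$. This contradicts $\Lambda(\phi_*)>0$.

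Every equilibrium therefore has $A_T\succ0$ and is asymptotically stable. The open basins partition the open orthant, so there is only one equilibrium. ∎

We can now let $u\downarrow u_c$ in the limiting formulas.

For $\alpha>1/2$, the inequalities $0<\Lambda(\phi)\le u-u_c$ force $\phi\to1/2$. Hence $\Delta\to0$, and Eq. (17) gives $\chi\to1/(\sqrt{2\alpha}-1)$. The leading eigenvalue stays at the edge of the bulk, and this edge reaches zero.

For $\alpha<1/2$, Eq. (17) gives $u-\alpha\ge(1/2-\alpha)/\chi$. Hence $\chi\to\infty$, and $\Delta$ tends to the positive root $\Delta_c$ of $f_0^2/f_2=\alpha$. More species survive than there are traits. The leading eigenvalue is then $P/N-u$, with multiplicity $(\phi-\alpha+o(1))N$. It is separated from the continuous part of the limiting spectrum by $(\sqrt\phi-\sqrt\alpha)^2$.

In both cases the mean abundance $\chi f_1/(\phi\Delta)$ diverges.

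| Regime | $u_c$ | Limit of $\phi$ | Limit of $\chi$ | What reaches zero |
|---|---|---|---|---|
| $\alpha>1/2$ | $\sqrt{2\alpha}-1/2$ | $1/2$ | $1/(\sqrt{2\alpha}-1)$ | edge of the bulk |
| $\alpha<1/2$ | $\alpha$ | $f_0(\Delta_c)>1/2$ | $\infty$ | eigenvalue of extensive multiplicity |

*Table I. The two transitions of the fully connected niche-overlap model.*

This proves the spectral conjecture of Ref. [5] for the fully connected model, with one refinement. The apparent outlier is an atom of the limiting spectrum, as anticipated in Ref. [8]. The value $1/2$ separates the two regimes because a random half of the pool outnumbers the traits exactly when $\alpha<1/2$.

## VI. Discussion

An equilibrium of an isotropic system obeys two constraints at once. Its abundances look like those of independent species in Gaussian fields. Its interactions, apart from one direction, look like those of a random subcommunity. Proposition 1 makes this precise at finite $N$, with only a polynomial loss. For symmetric matrices, matching the two descriptions yields the mean-field equations without any ansatz.

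Exponentially many equilibria therefore require a departure from the setting of Theorem 1, such as the mean competition in Ref. [4]. No choice of spectrum or asymmetry can produce them within it. The lack of a multiple-attractor phase found in Ref. [5] is shared by all the symmetric ensembles of Theorem 2 with a regular edge.

We have not treated the critical line $u=u_c$, or the diluted model of Ref. [5]. The Gaussian counterpart of that model, a Wishart plus an elliptic matrix, is covered by Theorem 1. For asymmetric interactions, however, a bound on the number of equilibria does not exclude cycles or chaos.

## Appendix A: Approximate equilibria

We first strengthen the results for Gaussian traits so that they tolerate small errors. Controlling approximate critical points by a first-moment argument is an idea used by Huang and Sellke [13].

An *$\eta$-equilibrium* is a triple $(S,x,r)$ with $x\in\mathbb R_+^S$, $r\in\mathbb R_+^{S^c}$, $\|x\|=1$ and $\|Ax-K-r\|\le\eta$. Put $\Phi=[0,1]$ if $u\ne\alpha$, and $\Phi=[0,\min(\alpha,1)]$ if $u=\alpha$.

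**Proposition 3.** *Let $A$ be as in Eq. (2), but with standard Gaussian traits, and let $u\neq u_c$. For all $\delta,C_0>0$ there are $\eta,c>0$ with the following property. Fix $K$ with $\bar K\ge0$ and $\|K\|\le C_0\min(1,\|K\|_1)$. For large $N$, with probability at least $1-e^{-cN}$, every $\eta$-equilibrium with $|S|/N$ within $\eta$ of $\Phi$ satisfies:*

*(a) $\langle K-\bar K\mathbf 1,x\rangle\ge-\delta$;*

*(b) if $K=b\mathbf 1$, then $|S|/N\ge1/2-\delta$;*

*(c) if $K=b\mathbf 1$ and $u>u_c$, then $b>0$ and $(S,x/b)$ is $\delta$-good.*

*Proof.* It is exponentially likely that all ordered eigenvalues are within $\eta$ of their medians. We may therefore take them to be deterministic. Changing at most two coordinates, at cost $O(N^{-1/2})$, we may also assume $2\le|S|\le N-2$.

*Step 1: preliminary bounds.* Write $\kappa=\alpha-u$. We first check that the positive fractions in $\Phi$ with $\Lambda(\phi)\le0$ are inert.

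If $(\sqrt\alpha-\sqrt\phi)^2\le\kappa$, zero lies in the continuous support of $\nu_\phi$, and Lemma 2(iii) applies. Otherwise $\kappa>0$ and $\sqrt\phi>\sqrt\alpha+\sqrt\kappa$. It is then exponentially likely that the shifted Wishart matrix $A_V$ has no eigenvalue near zero. Also
$$\phi\int\lambda^{-1}d\nu_\phi\le-\frac{\phi-\alpha}\kappa+\frac{\sqrt\alpha}{\sqrt\phi-\sqrt\alpha}<0,$$
so $\mu<0$.

Next, the limiting law of $A^2$ has mass less than $1/2$ at zero. Lemma 3 and the width bound in Lemma 2(i), used with small $z>0$, give $\mu^2+s^2\ge c$ for all non-zero $x\ge0$.

Suppose that $s$ and $\eta$ are small. Then $|\mu|\ge c$ and $K$ is close to $\mu x-r$. The assumptions on $K$ give $\|K_+\|_1\ge c$. So $\mu>0$ and $x$ is close to $K_+/\mu$, which implies (a). For $K=b\mathbf 1$ it makes $A\mathbf 1$ nearly parallel to $\mathbf 1$, which is exponentially unlikely.

We may therefore assume that any violation has $s\ge s_0(\delta)>0$. In case (c), Eq. (14) also gives $\mu\ge2\mu_0$ and $b\ge\mu_0$.

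*Step 2: exact equilibria of nearby problems.* Let $|\sigma|\le\epsilon$ and $\|K'-K\|\le\sqrt\epsilon$. Consider tame equilibria of $(A+\sigma I,K')$ with $1/2\le\|x\|\le2$, $s\ge s_0/2$ and $|S|/N$ within $\epsilon$ of $\Phi$. In case (c), require also $\mu\ge\mu_0$. We claim two bounds.

1. The expected number violating (a), (b) or (c) with tolerance $\delta/2$ is at most $e^{-c_0N}$, with $c_0$ independent of small $\epsilon$.
2. Fix $\zeta_0,C_1>0$. For small $\epsilon$, the expected number with at least $\zeta_0N$ coordinates of $x+r$ below $2\sqrt\epsilon$ is at most $e^{-C_1N}$.

For (c), the first bound is Proposition 2. For the rest we use Proposition 1. For large $R$, the region $\|g\|>R$ has mass at most $2^Ne^{-R^2N/4}$. Outside it, Eq. (6) and $d=s|x|$ give $\Sigma\ge c/R$.

Under $\mathcal M_\Sigma^+$, the quantity $\langle K-\bar K\mathbf 1,(K+\Sigma g)_+\rangle$ has non-negative mean by Chebyshev's sum inequality. The mean of $\|(K+\Sigma g)_+\|_1$ is at least $\Sigma f_1(0)$ by Jensen's inequality. Gaussian concentration gives (a), and concentration of $|S|$ gives (b).

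The mass of $\mathcal M_\Sigma^-$ is at most $C\prod_i2f_0(-K_i'/\Sigma+1/N)$. Strict log-concavity gives
$$\log 2f_0(-y)\le-\sqrt{2/\pi}\,y-c\min(y^2,|y|).$$
So this mass is exponentially small unless $\|K'/\Sigma\|_1\le\delta_1$, for any fixed $\delta_1>0$.

In the remaining case $\|K'/\Sigma\|\le C\delta_1$. As measures on $(S,t_S,v)$ we then have $\mathcal M_\Sigma^-\le e^{CR\delta_1N}\mathcal M_\Sigma^+$ on $\|g\|\le R$. Taking $\delta_1$ small proves the first bound.

For the second bound, each small coordinate confines $g_i$ to a given interval of length $C_R\sqrt\epsilon$. The mass is therefore at most
$$4^N(C_R\sqrt\epsilon)^{\zeta_0N}+2^Ne^{-R^2N/4}.$$
Take $R$ large, and then $\epsilon$ small.

*Step 3: from approximate to exact equilibria.* Choose $\beta$ small, then $\epsilon\le\beta^8$, and put $\eta=\beta\epsilon$. Let $\sigma$ be uniform on $[-\eta,\eta]$, and let $K'$ be Gaussian with mean $K$ and covariance $\epsilon^2I$.

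Suppose $A$ has a violating $\eta$-equilibrium. Put $w=x+r$, and let $\zeta$ be the fraction of coordinates with $w_i\le\sqrt\epsilon$. We show that, given $A$, the expected number of violating equilibria as in Step 2 is at least
$$\exp[-CN(\sqrt\beta+\sqrt\zeta/\beta^2)].\tag{18}$$

Let $\mathcal L_\sigma w'=(A+\sigma I)w'_S-w'_{S^c}$, and let $\varphi$ be the density of $K'$. The expected number of solutions of $\mathcal L_\sigma w'=K'$ in a set $\mathcal C$ is
$$\int_{\mathcal C}\mathbb E_\sigma\big[|\det(A_S+\sigma I)|\,\varphi(\mathcal L_\sigma w')\big]\,dw'.\tag{19}$$
To construct $\mathcal C$, put
$$h_S=\epsilon(|A_S|+\beta)^{-1}g_S,\qquad h_{S^c}=A_{S^cS}h_S+\epsilon g_{S^c},\qquad w'_i=|w_i+h_i|.$$
Then $\|\mathcal L_0h\|\le\epsilon\|g\|$, and each $h_i$ has variance at most $C\epsilon^2/\beta^2$.

A coordinate of $w+h$ can be negative only if $w_i\le\sqrt\epsilon$ or $|h_i|>\sqrt\epsilon$. With probability at least $1/2$, therefore, the following all hold:

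- $|\|g\|^2-1|\le\beta$;
- at most $C\beta^6N$ coordinates have $|h_i|>\sqrt\epsilon$;
- $\|w'-w-h\|^2\le C(\epsilon/\beta)^2(\zeta+\beta^6)$.

Let $\mathcal C$ be the set of the resulting vectors $w'$. On this event the map $h\mapsto w'$ is at most $e^{(\zeta+\beta)N}$-to-one. Hence
$$\operatorname{vol}\mathcal C\ge\frac{(2\pi e\epsilon^2)^{N/2}\,e^{-C(\zeta+\beta)N}}{\det(|A_S|+\beta)}.$$
On $\mathcal C$ we have $\|\mathcal L_\sigma w'-K\|\le\epsilon(1+C\beta+C\sqrt\zeta/\beta)$, which bounds $\varphi$ from below.

It remains to compare the determinants. By the Marchenko–Pastur law and the choice of $\Phi$, we may assume that every relevant $A_S$ has at most $C\sqrt y\,N$ eigenvalues in $[-y,y]$, for all $y\ge\eta$. Summing over its eigenvalues,
$$\mathbb E_\sigma\sum_j\log_+\frac{|\lambda_j|+\beta}{|\lambda_j+\sigma|}\le C\sum_j\log\Big(1+\frac\beta{\max(|\lambda_j|,\eta)}\Big)\le C\sqrt\beta\,N.$$
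So with probability at least $1/2$ in $\sigma$, the ratio of determinants is at least $e^{-C\sqrt\beta N}$. For each $w'$, removing a set of $\sigma$ of probability $o(1)$ ensures $|\mu|\ge1/N$, and hence tameness. Inserting these bounds in Eq. (19) proves (18).

If $\zeta\le\beta^5$, the bound (18) is at least $e^{-c_0N/2}$. The first bound of Step 2 then shows that such a violation has probability at most $e^{-c_0N/2}$.

If $\zeta>\beta^5$, all the equilibria just counted have at least $\beta^5N/2$ small coordinates. The second bound of Step 2, with $C_1$ a large multiple of $\beta^{-2}$, makes this case exponentially unlikely too. ∎

## Appendix B: From Gaussian to binary traits

We use Lindeberg's method [23]. Rows and columns that meet large coordinates are left unchanged, following an idea of Oymak and Tropp [24].

**Proposition 4.** *Let $A$ be as in Eq. (2), with $u\ne u_c$. For each $\delta>0$ there is an $\eta>0$ such that, with probability tending to one, conclusions (b) and (c) of Proposition 3 hold with $3\delta$ in place of $\delta$, for all $b\ge0$ at once.*

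*Proof.* We begin with standard net estimates. With probability tending to one, $\|X\|\le C$. Moreover, for each of finitely many fixed $t$, all sets $I$ of species and $I'$ of traits of size at most $tN$ satisfy
$$\|X_{II'}\|+\|X_{I\cdot}X_{I\cdot}^T-\alpha\|+\|X_{\cdot I'}^TX_{\cdot I'}-1\|+\|X_{\cdot I'}^T\mathbf 1\|\le Ct^{1/3}.\tag{20}$$

Suppose there is a violating $\eta$-equilibrium. Let $p$ be a lowest eigenvector of $A_S$ with $\|p\|=1$, and put $y=X^Tx$ and $y'=X^Tp$. Up to errors $O(\eta)$, we have $\lambda_{\min}(A_S)=\|y'\|^2-\kappa$ and
$$X^Tx=y,\qquad Xy=\kappa x+r+b\mathbf 1,\qquad X^Tp=y'.\tag{21}$$
All these vectors, and $b$, are bounded by a constant.

*Step 1: separating large coordinates.* Fix a rapidly increasing sequence $1<R_1<R_2<\cdots$ of length $C/\eta^2$. For some $j$, the entries of $x,p,y$ with modulus in $(R_j,R_{j+1}]$ have total norm at most $\eta$. Set these entries to zero and put $R=R_j$.

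Let $L$ and $H$ be the sets of species and traits that carry the entries above $R_{j+1}$. Both have size at most $CN/R_{j+1}^2$. Round $b$ and $y_H$ to an $\eta$-net. For given $j$, the number of labels $(L,H,b,y_H)$ is at most $e^{\epsilon_jN}$, where $\epsilon_j\to0$ as $R_{j+1}\to\infty$.

Fix a label. Condition on the rows $L$ and the columns $H$ of $X$, which we call frozen. We assume the bounds above that involve frozen entries alone.

Let $\mathcal Z$ be the set of tuples $(S,x,r,p,y,y')$ with the following properties:

- they have the given $y_H$, and satisfy the preceding size, sign, support and norm conditions up to $O(\eta)$;
- the entries of $x,p,y$ outside $L$ and $H$ are bounded by $R$;
- they violate (b) or (c) with tolerance $2\delta$, where $\|y'\|^2-\kappa$ replaces $\lambda_{\min}(A_S)$;
- the components of Eq. (21) indexed by $L$ and $H$ hold up to $O(\eta)$.

This set depends only on the frozen entries, and we may assume it is not empty. Define
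$$F(X)=\inf_{\mathcal Z}\frac1N\sum\psi(\text{residual}),\qquad\psi(t)=\frac{t^2}{1+t^2/R^2},$$
where the sum runs over the other components of Eq. (21). A violation with this label gives $F(X)\le C_2\eta^2$.

*Step 2: replacing the other entries.* Let $X'$ be obtained by making all non-frozen entries Gaussian. We claim that $\mathbb EF(X)-\mathbb EF(X')\to0$.

Restrict the infimum to a fine net of $e^{CN}$ points. Replace the minimum of the values $F_1,F_2,\dots$ on the net by $-(DN)^{-1}\log\sum_ie^{-DNF_i}$, with $D$ a large constant. Both changes cause arbitrarily small errors.

A non-frozen entry multiplies only coordinates bounded by $R$. The third derivative of the smoothed function in that entry is therefore $O(1/N)$. Each replacement costs $O(N^{-5/2})$, and there are $O(N^2)$ replacements. This proves the claim.

Flipping one non-frozen entry changes $F$ by at most $CR^2N^{-3/2}$. If $\mathbb EF(X')\ge3C_2\eta^2$, the bounded-differences inequality gives
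$$\mathbb P\big(F(X)\le C_2\eta^2\big)\le e^{-c\eta^4N/R^4}.$$
This beats the number of labels when $R_{j+1}$ is large. It therefore suffices to prove that $\mathbb P(F(X')<6C_2\eta^2)\to0$.

*Step 3: reduction to Gaussian traits.* Suppose that $F(X')<6C_2\eta^2$ and $\|X'\|\le C$. For some tuple, the residuals exceed $R$ only on sets $L'$ and $H'$ of size at most $C\eta^2N/R^2$. The other residuals have norm $O(\eta)$. Setting $x,p,y$ to zero on $L'$ and $H'$ changes them by $O(\eta)$.

Write $o_\eta(1)$ for quantities that vanish as $\eta\to0$. There are $e^{o_\eta(1)N}$ choices of $(L',H')$, and we fix one.

Let $Y$ be $X'$ without the rows $L'$ and the columns $H\cup H'$. Put $h=X_{\cdot H}y_H$, which is a fixed vector. Up to errors $O(\eta)$, Eqs. (20) and (21) give
$$(YY^T-\kappa)x=b\mathbf 1-h+r\ \text{ outside }L',\qquad\langle h,x\rangle=\|h\|^2,\qquad\|Y^Tp\|\le\|y'\|.\tag{22}$$
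They also give $|\bar h|\le o_\eta(1)\|h\|$. For a small constant $t_0$, no set of $t_0N$ coordinates carries more than half the norm of $h$. Hence $\|h\|\le C\|h\|_1$.

Equation (22) involves $Y$ only through $YY^T$. We may therefore multiply $Y$ on the right by an independent Haar matrix. Its Gaussian rows remain Gaussian. By Eq. (20), its rows in $L$ become $\sqrt\alpha$ times an independent uniform orthonormal frame, up to $o_\eta(1)$ in operator norm. Gaussian rows have the same description with high probability, so we can couple the two.

Now restore the deleted rows and columns with fresh Gaussian entries, and put $r=0$ on $L'$. With conditional probability at least $1/2$, the tuple becomes, after normalisation, an $o_\eta(1)$-equilibrium of the full Gaussian model with
$$K=b\mathbf 1-h+\bar h\mathbf 1.$$
This vector meets the assumptions of Proposition 3, with a fixed $C_0$.

By Eq. (22), $\langle K-\bar K\mathbf 1,x\rangle=-\|h\|^2+o_\eta(1)$. Proposition 3(a) therefore makes $\|h\|$ smaller than any prescribed constant, once $\eta$ is small. The tuple is then an approximate equilibrium for $K=b\mathbf 1$, and it violates Proposition 3(b) or (c).

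The probability of this is at most $e^{-cN}$, with $c$ independent of small $\eta$. The union bound over $(L',H')$ completes the proof. ∎

## References

[1] R. M. May, Nature **238**, 413 (1972).

[2] M. Opper and S. Diederich, Phys. Rev. Lett. **69**, 1616 (1992).

[3] G. Bunin, Phys. Rev. E **95**, 042414 (2017).

[4] V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, Phys. Rev. Lett. **130**, 257401 (2023); V. Ros, F. Roy, G. Biroli and G. Bunin, J. Phys. A **56**, 305003 (2023).

[5] E. Rozas Garcia, M. J. Crumpton and T. Galla, *Niche overlap and Hopfield-like interactions in generalised random Lotka–Volterra systems*, arXiv:2301.11703.

[6] T. Galla, J. Stat. Mech. (2005) P11005.

[7] J. W. Baron, T. J. Jewell, C. Ryder and T. Galla, Phys. Rev. Lett. **130**, 137401 (2023).

[8] J. Giral Martínez, *A symmetry-based approach to species-rich ecological communities*, arXiv:2407.13444.

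[9] I. Akjouj, W. Hachem, M. Maïda and J. Najim, arXiv:2302.07820.

[10] M.-Y. Gueddari, W. Hachem and J. Najim, arXiv:2402.08271.

[11] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[12] Y. V. Fyodorov and P. Le Doussal, J. Stat. Phys. **154**, 466 (2014).

[13] B. Huang and M. Sellke, *Strong topological trivialization of multi-species spherical spin glasses*, arXiv:2308.09677.

[14] A. Nica and R. Speicher, Amer. J. Math. **118**, 799 (1996).

[15] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[16] S. Curran, arXiv:0803.4227, Theorem 5.2; S. T. Belinschi and H. Bercovici, Math. Z. **248**, 665 (2004).

[17] Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317**, 84 (1988).

[18] M. J. Todd, Math. Program. **35**, 173 (1986).

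[19] P.-A. Absil, R. Mahony and B. Andrews, SIAM J. Optim. **16**, 531 (2005).

[20] M. Shub, *Global Stability of Dynamical Systems* (Springer, 1987).

[21] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices* (Springer, 2010).

[22] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).

[23] S. Chatterjee, Ann. Probab. **34**, 2061 (2006).

[24] S. Oymak and J. A. Tropp, Inf. Inference **7**, 337 (2018).
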